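# Gradient Sufficiency in Privacy Aware Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private learners usually ask each data provider for a randomized subgradient. We determine what this restriction can cost when the loss is fixed and the data distribution is arbitrary. On the $\ell_1$-ball there is a loss that is learnable at rate $\sqrt{\log d/(n\alpha^2)}$ from privatized data, but only at rate $\sqrt{d/(n\alpha^2)}$ from privatized subgradients. Exponential gaps persist for differentiable losses, even when providers make many local gradient evaluations. Conversely, for losses with subgradients bounded in $\ell_p$, $1<p<\infty$, every private method can be simulated by a gradient method at a dimension-free cost. We find the exact exponent of this cost under both differential privacy and mutual information privacy.

## 1 Introduction

Someone who contributes data to a learning system without trusting its operator must decide what to randomize. The usual choice is a subgradient of the loss at the learner's current parameter. This lets the learner run stochastic gradient descent, but it discards part of the datum before any noise is added. We ask how much the discarded part can be worth.

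We work in the framework of Duchi, Jordan and Wainwright [10]. Let $p$ and $q$ be conjugate exponents and let $\Theta$ be the unit ball of $\ell_q^d$. Let $\ell(x,\cdot)$ be convex, with subgradients in the unit ball of $\ell_p^d$. Providers hold independent samples $X_1,\dots,X_n$ from an unknown distribution $P$. From their private messages, the learner tries to minimize over $\Theta$ the risk
$$R(\theta)=\mathbb E_P[\ell(X,\theta)].$$

In [10], the effect of $\alpha$-differential privacy is to replace $n$ by about $n\alpha^2/d$. Most of that paper concerns messages computed from subgradients, and two of its arguments suggest that this restriction is harmless. First, scores are asymptotically sufficient. Second, its lower bounds can be proved with linear losses, whose gradient is the datum itself. The second argument concerns the worst loss in a class, but a learner knows its own loss. We therefore fix the loss and compare the best gradient protocol with the best protocol of any kind.

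### 1.1 Prior work

Worst-case rates for private gradient methods are well understood. Acharya et al. [1] extend the lower bounds of [10] to adaptively chosen channels. Duchi and Rogers [12] treat general interactive protocols, and Barnes and Özgür [4] treat mutual information constraints. Feldman, Guzmán and Vempala [13] give nearly tight statistical query bounds in $\ell_p$ geometry. Statistical queries and local privacy are polynomially equivalent [16]. These lower bounds rest on mean estimation problems, so they do not separate gradients from data.

The closest work on restricted access is that of Smith, Thakurta and Upadhyay [19] and of Menart and Nikolov [17]. The former bound the number of rounds needed by methods that inspect the loss only near their query points. The latter prove worst-case lower bounds on the number of calls to a private or information-limited gradient oracle in Euclidean space. Other work separates degrees of interaction [9, 15]. To our knowledge, the minimax errors of gradient protocols and general protocols have not been compared for a fixed loss and arbitrary $P$.

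We borrow several ideas.

- Our simulation starts from the observation of Beimel, Nissim and Stemmer [6] that a private learner yields a data-independent distribution on candidate solutions.
- That small constraint sets help private gradient methods is due to Talwar, Thakurta and Zhang [20].
- Our lower bounds hide one coordinate among many, as in [10] and in Shamir's hide-and-seek problem [18].
- Exponents related to ours occur in statistical query mean estimation [13] and in the one-way communication complexity of inner products [2]. One of our channels is a coordinate sampler of the kind used in [2].

### 1.2 Our setting

Write $\epsilon_n^{\rm all}(\ell)$ for the minimax excess risk of locally private protocols with $n$ providers. Write $\epsilon_n^{\rm grad}(\ell)$ for the same quantity when each message is computed from one subgradient. In both cases the channels are arbitrary, adaptive, and designed for $\ell$. The guarantee must hold for every $P$, so attaching helpful labels to the data cannot by itself create a gap: the labels could be false.

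Our first result gives a single loss on the $\ell_1$-ball such that, for all $n$,
$$\epsilon_n^{\rm all}(\ell)\lesssim\sqrt{\frac{\log d}{n\alpha^2}}
\qquad\text{and}\qquad
\epsilon_n^{\rm grad}(\ell)\asymp\min\Big\{1,\sqrt{\frac{d}{n\alpha^2}}\Big\}.$$
Without privacy, mirror descent attains $\sqrt{\log d/n}$ for this loss. The polynomial dependence on $d$ thus appears only when privacy and gradient communication are combined.

We then measure the gap in every $\ell_p$ geometry. For an integer $\rho\ge1$, define the *deficiency*
$$\Delta(\rho)=\sup_{\ell}\sup_n\big\{\epsilon^{\rm grad}_{\rho n}(\ell)-\epsilon^{\rm all}_n(\ell)\big\}.\tag{1}$$
This is the largest extra error of gradient protocols that are given $\rho$ times as many samples. In high dimension, and up to logarithmic factors, it has the following orders.

| | $p=1$ | $1<p\le2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
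| Differential privacy | $1$ | $\rho^{-1/q}$ | $\rho^{-1/p}$ | $1$ |
| Information privacy | $\rho^{-1/2}$ | $\rho^{-1/2}$ | $\rho^{-1/p}$ | $1$ |

At each entry equal to $1$, the gap in sample size can be exponential.

### 1.3 Outline and techniques

Section 2 defines the protocols, and Section 3 states our results. Section 4 describes the channels used for upper bounds. Section 5 proves the theorems, and Section 6 lists what remains open.

For the upper bounds, we run the given protocol without data and use the law of its output as the prior for exponential weights. For the lower bounds, each datum contains an index that determines part of its loss. The most frequent index is easy to learn privately, and it nearly locates the minimizer for every $P$. At any query point, however, the gradient depends very little on this index.

**Notation.** We write $\mathbb B_p$ for the unit $\ell_p$-ball, $e_j$ for the standard basis vectors, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. For distributions on a finite set, let
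$$h(M,M')=1-\sum_z\sqrt{M(z)M'(z)}.$$
Then $\sqrt h$ is a metric, and $2h$ is at most the Kullback–Leibler divergence $D_{\rm kl}$ and at most the $\chi^2$-divergence.

## 2 Problem Formulation

### 2.1 Communication protocols

**Definition 1.** A *$p$-loss* on $\mathbb R^d$ consists of a finite set $\mathcal X$, a function $\ell:\mathcal X\times\mathbb R^d\to\mathbb R$, and a fixed choice of subgradient $\nabla\ell(x,\theta)\in\mathbb B_p$. Each $\ell(x,\cdot)$ is convex and $1$-Lipschitz for $\|\cdot\|_q$. The domain is $\Theta=\mathbb B_q$.

A protocol visits the providers in turn. The *history* consists of public randomness and the earlier messages. Based on the history, the learner selects a channel with finitely many outputs, and provider $t$ uses it to send a message $Z_t$. At the end the learner outputs $\widehat\theta\in\Theta$. We take the data and message sets finite only to avoid measurability questions.

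We distinguish three kinds of protocol by the input to the channel.

- In a *general* protocol, the input is $X_t$.
- In a *$T$-query* protocol, the learner sends a deterministic rule for choosing $T$ points of $\Theta$ adaptively. The input is the list of values and subgradients of $\ell(X_t,\cdot)$ at those points.
- In a *gradient* protocol, the learner sends one point $\theta_t\in\Theta$, and the input is $\nabla\ell(X_t,\theta_t)$.

Gradient protocols generalize those of [10], since messages need not be unbiased. The $T$-query protocols also cover methods in which providers take several local optimization steps.

### 2.2 Local privacy

We use the two notions of [10]. A channel $Q$ is *$\alpha$-differentially private* if $Q(z\mid u)\le e^\alpha Q(z\mid u')$ for all outputs $z$ and inputs $u,u'$. It is *$I^*$-information private* if the mutual information between input and output is at most $I^*$ for every input distribution. A protocol is private if the channel it selects is private for every history.

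In a restricted protocol, we extend the channel to inputs that no datum produces by treating them as one fixed input that some datum does produce. This preserves both notions of privacy.

We write $b=\alpha^2$ or $b=I^*$ for the privacy budget, and assume $b\le1$ throughout. Two output laws $M,M'$ of an $\alpha$-differentially private channel satisfy
$$D_{\rm kl}(M\|M')\le\sum_z(M(z)-M'(z))\log\frac{M(z)}{M'(z)}\le2\alpha\tanh(\alpha/2)\le\alpha^2 .$$
Hence differential privacy implies information privacy with the same budget.

### 2.3 Minimax error

For either notion of privacy, set
$$\epsilon_n^{\rm all}(\ell)=\inf\ \sup_P\Big\{\mathbb E R(\widehat\theta)-\min_\Theta R\Big\}.$$
The infimum is over private general protocols with $n$ providers, and the supremum is over all distributions on $\mathcal X$. Restricting the infimum to $T$-query or gradient protocols defines $\epsilon_n^{(T)}$ and $\epsilon_n^{\rm grad}$. Thus $\epsilon_n^{\rm all}\le\epsilon_n^{(T)}\le\epsilon_n^{\rm grad}\le2$.

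## 3 Learning Rates and Tradeoffs

### 3.1 A sharp separation on the $\ell_1$-ball

We begin with the main geometry of [10].

**Theorem 1.** *Let $p=\infty$, and consider $\alpha$-differential privacy.*

*(a) Every $\infty$-loss satisfies $\epsilon_n^{\rm grad}(\ell)\le C\sqrt{d/(n\alpha^2)}$.*

*(b) For each $d\ge4$ there is an $\infty$-loss such that, for all $n$ and all $\alpha\le1$,*
$$\epsilon_n^{\rm all}(\ell)\le C\sqrt{\frac{\log d}{n\alpha^2}}
\qquad\text{and}\qquad
\epsilon_n^{(1)}(\ell)\ge c\min\Big\{1,\sqrt{\frac d{n\alpha^2}}\Big\}.$$
*A non-interactive protocol attains the first bound.*

**Remarks.** The loss in (b) is as hard for gradient protocols as any loss can be, and the gap persists as $n\to\infty$.

Part (a) follows directly from the bandit algorithm of Audibert and Bubeck [3]. It is smaller by a factor $\sqrt{\log d}$ than the non-interactive rate in Theorem 4 of [10]. Interaction therefore does sharpen that theorem, which answers a question raised there; see also [1, Remark 3].

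### 3.2 Simulation by gradient protocols

The next theorem limits the gap for every loss.

**Theorem 2.** *Let $\ell$ be any $p$-loss on $\mathbb R^d$, and let $m\ge n$.*

*(a) Under either notion of privacy, if $1<p<\infty$, then*
$$\epsilon_m^{\rm grad}(\ell)\le\epsilon_n^{\rm all}(\ell)+C\,(n/m)^{1/\max\{p,q\}}.$$

*(b) Under information privacy, if $1\le p\le2$, then*
$$\epsilon_m^{\rm grad}(\ell)\le\epsilon_n^{\rm all}(\ell)+C\sqrt{n\log(2d)/m}.$$

*(c) Under either notion, for every $p$, if $mb\ge2$, then*
$$\epsilon_m^{\rm grad}(\ell)\le2\epsilon_n^{\rm all}(\ell)+Ce^{nb}\sqrt{\log(mb)/(mb)}.$$

**Remarks.** In Euclidean space, suppose some private method has error $\epsilon$ with $n$ samples. By (a), a gradient method has error $2\epsilon$ with $Cn/\epsilon^2$ samples, whatever the dimension. Part (c) shows that at constant accuracy the gap is never more than exponential.

The proof of (a) also applies to an $\alpha$-differentially private algorithm run by a trusted curator, with $n/(\alpha m)$ in place of $n/m$. It therefore covers differentially private local protocols that revisit their providers.

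### 3.3 Matching lower bounds

For differential privacy, the following theorem shows that the exponent in Theorem 2(a) is optimal. The losses are differentiable, so the choice of subgradient plays no role.

**Theorem 3.** *Consider $\alpha$-differential privacy. Let $1\le p\le\infty$ and $4\le d\le N\le e^{cd}$, with $N=d$ if $p>2$. Put $\gamma=\frac1{10}d^{-1/\max\{p,q\}}$. There is a differentiable $p$-loss on $\mathbb R^d$ such that, for every $T\ge1$,*
$$\epsilon_n^{\rm all}(\ell)\le\frac{\gamma}{100}\ \text{ if }\ n\alpha^2\ge C\log^3N,
\qquad
\epsilon_m^{(T)}(\ell)\ge\frac\gamma{16}\ \text{ if }\ m\alpha^2\le c\min\Big\{d,\frac{N}{T\log N}\Big\}.$$

**Remarks.** When $p\in\{1,\infty\}$, $\gamma$ is a constant. For $p=1$, take $N=d^{t+2}$ with $t$ fixed. Then $O(\log^3d/\alpha^2)$ providers suffice in general. Yet $\Omega(d/\alpha^2)$ are needed even if each provider makes $d^t$ adaptive queries.

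The lower bound also holds if each query is an exact proximal step. Such a query returns the minimizer over $\Theta$ of $\ell(X_t,\cdot)+\psi$, for a continuous strictly convex $\psi$ chosen by the query rule.

Under information privacy we need a different example.

**Theorem 4.** *Consider either notion of privacy. Let $k\ge2$ be a power of two and $d=2^{12}k^2$. The bounds*
$$\epsilon_n^{\rm all}(\ell)\le\frac\gamma{100}\ \text{ if }\ nb\ge C\log d,
\qquad
\epsilon_m^{(1)}(\ell)\ge\frac\gamma{16}\ \text{ if }\ mb\le\frac k{144}$$
*hold for the following losses on $\mathbb R^d$:*

*(a) for each $1\le p\le\infty$, some differentiable $p$-loss, with $\gamma=\frac1{10}k^{-1/\max\{p,2\}}$;*

*(b) for $p=\infty$, the median loss $\ell(x,\theta)=\|\theta-x\|_1$ on a suitable set $\mathcal X$ of nearly $1$-sparse vectors, with $\gamma=1$.*

The loss in (b) is Example 1 of [10], so an exponential gap already occurs for a standard loss function. Together, Theorems 2–4 give the table in Section 1.2.

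**Corollary 1.** *Let $r=\max\{p,q\}$ under differential privacy and $r=\max\{p,2\}$ under information privacy. If $\rho\ge C$ and $d\ge\rho^3$, the deficiency (1) over $p$-losses on $\mathbb R^d$ satisfies*
$$c\,(\rho\log^4\rho)^{-1/r}\le\Delta(\rho)\le C\rho^{-1/r},$$
*except that under information privacy with $p<2$, the upper bound has an extra factor $\sqrt{\log d}$.*

## 4 Privacy-preserving distributions

Our upper bounds use three mechanisms, which are analyzed in Appendix A. The first is the frequency oracle of Bassily and Smith [5].

**Proposition 1.** *Let $\xi$ map $\mathcal X$ into the unit $\ell_1$-ball of $\mathbb R^s$. A non-interactive $\alpha$-differentially private protocol produces $\widehat\xi$ with*
$$\mathbb E\|\widehat\xi-\mathbb E\xi(X)\|_\infty\le C\sqrt{\log(2s)/(n\alpha^2)}.$$

The second reports one directional derivative per provider.

**Proposition 2.** *For every finite $V\subset\Theta$, an $\alpha$-differentially private gradient protocol attains*
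$$\mathbb ER(\widehat\theta)\le\min_{\operatorname{conv}V}R+C\sqrt{|V|/(n\alpha^2)}.$$

The third estimates many directional derivatives at once. Fix a finite $V\subset\Theta$. A channel with public randomness is a *$(\beta,\lambda)$-sketch* if, on input $g\in\mathbb B_p$, it lets the learner compute numbers $\widehat g(v)$, $v\in V$, with
$$|\mathbb E\widehat g(v)-\langle g,v\rangle|\le\beta,
\qquad
\mathbb E\big[e^{-\lambda\widehat g(v)}-1+\lambda\widehat g(v)\big]\le\lambda\beta.\tag{2}$$

**Proposition 3.** *Let $0<\beta\le1$.*

*(a) If $1<p<\infty$ and $r=\max\{p,q\}$, there is an $\alpha$-differentially private $(\beta,\lambda)$-sketch with $\lambda\ge\alpha^2\beta^{r-1}/36$.*

*(b) If $1\le p\le2$, there is an $I^*$-information private $(\beta,\lambda)$-sketch with $\lambda=I^*\beta/(16\log(2d))$.*

## 5 Proofs of Statistical Rates

### 5.1 Reduction to testing

Call distributions $P_1,\dots,P_N$ *$\epsilon$-separated* if each $\theta\in\Theta$ has excess risk below $\epsilon$ under at most one of them. Given a history, let $M_j$ be the law of the next message under $P_j$. Let $M_0$ be any reference law, which may also depend on the history. The following lemma is a simple form of the subadditivity of Hellinger distance (compare [14]).

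**Lemma 1.** *Let $N\ge4$, and let $P_1,\dots,P_N$ be $\epsilon$-separated. Suppose a protocol with $n$ providers satisfies $\frac1N\sum_jh(M_0,M_j)\le1/(48n)$ for every history. Then its expected excess risk is at least $\epsilon/8$ under some $P_j$.*

*Proof.* Let $\mathbb P_j$ be the law of the transcript when messages are drawn from the laws $M_j$. Fix $j\ge1$ and work under $\mathbb P_0$. Let $U_t$ be the product of $\sqrt{M_j(Z_s)/M_0(Z_s)}$ over steps $s\le t$, and let $h_t$ be the value of $h(M_0,M_j)$ at step $t$.

Given the history, $U_t$ has mean $U_{t-1}(1-h_t)$ and second moment at most $U_{t-1}^2$. Hence $(U_t-1)^2$ has conditional mean at most $(U_{t-1}-1)^2+2U_{t-1}h_t$. Stopping at the first time $\tau$ that $|U_t-1|>1/2$ gives
$$\tfrac14\,\mathbb P_0(\tau\le n)\le3\,\mathbb E_0\sum_th_t .$$

Let $G_j$ be the event that $\widehat\theta$ has excess risk below $\epsilon$ under $P_j$. On $\{\tau>n\}$ the likelihood ratio $U_n^2$ is at least $1/4$, so
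$$\mathbb P_j(G_j^c)\ge\tfrac14\Big(1-\mathbb P_0(G_j)-12\,\mathbb E_0\sum_th_t\Big).$$
The events $G_j$ are disjoint. The average of the right side over $j$ is therefore at least $\frac14(1-\frac14-\frac14)=\frac18$. ∎

For differentially private channels, we verify the hypothesis with a version of the variational bound in [11]. We write $\nu\phi$ for the mean of $\phi$ under $\nu$.

**Lemma 2.** *Let an $\alpha$-differentially private channel map input laws $\nu_0,\dots,\nu_N$ to $M_0,\dots,M_N$. Then*
$$\sum_jh(M_0,M_j)\le2\alpha^2\sup_{|\phi|\le1}\sum_j(\nu_j\phi-\nu_0\phi)^2.$$

*Proof.* The function $\phi_z=Q(z\mid\cdot)/M_0(z)-1$ satisfies $|\phi_z|\le e^\alpha-1\le2\alpha$. Moreover,
$$2h(M_0,M_j)\le\chi^2(M_j\|M_0)=\sum_zM_0(z)(\nu_j\phi_z-\nu_0\phi_z)^2.$$
Now sum over $j$. ∎

### 5.2 Proof of Theorem 1

Part (a) is Proposition 2 with $V=\{\pm e_i\}$. We prove (b).

#### 5.2.1 Constructing the loss

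A datum is either a null symbol, whose loss is zero, or a pair $(j,y)$ with $j\in[d]$, $y\in\{\pm1\}^d$ and $y_j=-1$. Set
$$\ell((j,y),\theta)=-\theta_j+\max_{i\ne j}\Big\{|\theta_i|+\Big|\sum_{l\ne i,j}y_l\theta_l\Big|\Big\}.\tag{3}$$
Let $\bar y$ be $y$ with every coordinate except the $j$th negated. Then (3) is the maximum of $\langle g,\theta\rangle$ over the sign vectors $g$ obtained from $y$ or $\bar y$ by flipping at most one coordinate other than $j$. It is therefore convex and $1$-Lipschitz for $\|\cdot\|_1$.

To fix a subgradient at $\theta$, order the coordinates by decreasing $|\theta_i|$, breaking ties by index. Let $A=A(y)$ be the set of coordinates where $y$ agrees in sign with $\theta$, counting zero as positive.

Let $Fy$ be $y$ with its first coordinate outside $A$ flipped, if there is one. Define $F_jy$ in the same way, but skipping coordinate $j$. The subgradient is whichever of $F_jy$ and $F_j\bar y$ has the larger inner product with $\theta$, with ties going to $F_jy$. The value of the loss is this inner product, so it carries no further information.

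#### 5.2.2 Achievability

By (3),
$$\ell((j,y),\theta)\ge-\theta_j+\max_{i\ne j}|\theta_i|,\tag{4}$$
with equality at $0$ and at each $e_i$. Let $f_j$ be the probability under $P$ of the index $j$, and let $f=\sum_jf_j$. Then $R(0)=0$ and $R(e_i)=f-2f_i$.

Given $\theta\in\Theta$, let $i$ index its largest absolute coordinate. Let $a\in[0,1]$ be the gap between its two largest absolute coordinates. The right side of (4) is at least $-a$ for $j=i$, and at least $a$ for $j\ne i$. Thus
$$R(\theta)\ge aR(e_i)\ge\min\{R(0),R(e_i)\}.$$

So for every $P$, one of $0,e_1,\dots,e_d$ is optimal. Apply Proposition 1 with $\xi(j,y)=(e_j+e_{d+1})/2$, and with $\xi=0$ on the null symbol. This estimates the risks of all these candidates uniformly. Choosing the best estimate gives the upper bound.

#### 5.2.3 Bounding the information

Fix $\theta$. Let $\nu_j$ be the law of the subgradient when $y$ is uniform subject to $y_j=-1$. For $U\subset[d]$, put
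$$w(U)=\sum_{i\in U}|\theta_i|-\max_{i\in U}|\theta_i|,\qquad w(\emptyset)=0.$$
This function is nondecreasing in $U$. With $\operatorname{sgn}0=0$, define
$$s(y)=\operatorname{sgn}\big(w(A)-w(A^c)\big),\qquad
s_j(y)=\operatorname{sgn}\big(w(A\setminus j)-w(A^c\setminus j)\big).$$

We have $\langle F_jy-F_j\bar y,\theta\rangle=2w(A\setminus j)-2w(A^c\setminus j)$ and $s_j(\bar y)=-s_j(y)$. The selected member of $\{y,\bar y\}$ thus has density $(1-y_j)(1+s_j(y))$ with respect to the uniform law on the cube. Below, $\mathbb E$ refers to that uniform law.

Since $s$ is odd, $1+s$ is a density. Let $\nu_0$ be its image under $F$. For $|\phi|\le1$,
$$\begin{aligned}
\nu_j\phi-\nu_0\phi={}&-\mathbb E[y_j(1+s)\phi(Fy)]+\mathbb E[(1-y_j)(s_j-s)\phi(Fy)]\\
&+\mathbb E[(1-y_j)(1+s_j)(\phi(F_jy)-\phi(Fy))].
\end{aligned}$$
We bound the sum over $j$ of the square of each term.

*First term.* Bessel's inequality gives a sum of at most $4$.

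*Second term.* Let $s^+$ and $s^-$ be the values of $s$ when $j$ is put in $A$ and in $A^c$, respectively. Neither depends on $y_j$. By monotonicity of $w$, both $s$ and $s_j$ lie in $[s^-,s^+]$. The term is therefore at most $\mathbb E[s^+-s^-]=2|\mathbb E[y_js]|$ in absolute value. Bessel's inequality again gives a sum of at most $4$.

*Third term.* We have $F_jy\ne Fy$ only if $j$ is the first coordinate outside $A$. If $j$ is $i$th in the ordering, this has probability $2^{-i}$, so the term is at most $8\cdot2^{-i}$ in absolute value. The squares sum to at most $64/3$.

Altogether,
$$\sum_j(\nu_j\phi-\nu_0\phi)^2\le3(4+4+64/3)\le90.\tag{5}$$

#### 5.2.4 Applying the testing inequality

Let $P_j$ produce $(j,y)$, with $y$ uniform subject to $y_j=-1$, with probability $\delta$. Otherwise it produces the null symbol. Under $P_j$ we have $R(e_j)=-\delta$. The right side of (4) is negative for at most one $j$, so these distributions are $\delta$-separated.

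As the reference input, take a draw from $\nu_0$ with probability $\delta$, and $0$ otherwise. By (5) and Lemma 2,
$$\frac1d\sum_jh(M_0,M_j)\le\frac{180\alpha^2\delta^2}{d}.$$
Lemma 1 applies with $\delta=\min\{1,\frac1{100}\sqrt{d/(n\alpha^2)}\}$ and gives error at least $\delta/8$. ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 Extracting a prior

Take a private general protocol with $n$ providers and worst-case error $\epsilon$. At an arbitrarily small cost in error, round its output to a finite set $V\subset\Theta$. Let $\pi_P$ be the law of the output under $P$.

Each channel $Q$ in the protocol has capacity at most $b$. Its capacity-achieving output law $Q^*$ satisfies $D_{\rm kl}(Q(\cdot\mid x)\|Q^*)\le b$ for every $x$ [8, Chapter 13]. Let $\pi_0$ be the law of the output when every message is drawn from the corresponding $Q^*$. Convexity, the chain rule and data processing give
$$D_{\rm kl}(\pi_P\|\pi_0)\le nb\qquad\text{for every }P.\tag{6}$$

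For a trusted curator, let $\pi_0$ be the output law on any fixed data set. Group privacy then gives (6) with $n\alpha$ in place of $nb$, which justifies the remark after the theorem.

#### 5.3.2 Exponential weights

Fix a $(\beta,\lambda)$-sketch. At step $t$, the learner forms the distribution
$$w_t(v)\propto\pi_0(v)\exp\Big(-\lambda\sum_{s<t}\widehat g_s(v)\Big)$$
on $V$ and sends its mean $\theta_t$. The provider returns a sketch $\widehat g_t$ of $g_t=\nabla\ell(X_t,\theta_t)$. The output $\widehat\theta$ is the average of $\theta_1,\dots,\theta_m$.

The Gibbs variational principle and the inequality $\log u\le u-1$ give
$$-\lambda\sum_t\pi_P\widehat g_t-D_{\rm kl}(\pi_P\|\pi_0)
\le\log\pi_0e^{-\lambda\sum_t\widehat g_t}
=\sum_t\log w_te^{-\lambda\widehat g_t}
\le\sum_tw_t\big(e^{-\lambda\widehat g_t}-1\big).$$
Take expectations. By (6) and the second condition in (2),
$$\sum_t\mathbb E[w_t\widehat g_t-\pi_P\widehat g_t]\le nb/\lambda+m\beta .$$

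By the first condition in (2) and the subgradient inequality, the $t$th summand is at least $\mathbb ER(\theta_t)-\pi_PR-2\beta$. Since $\pi_PR\le\min_\Theta R+\epsilon$, convexity yields
$$\mathbb ER(\widehat\theta)-\min_\Theta R\le\epsilon+\frac{nb}{\lambda m}+3\beta .$$

For part (a), use Proposition 3(a) with $\alpha=\sqrt b$ and $\beta=(n/m)^{1/\max\{p,q\}}$. For part (b), use Proposition 3(b) with $\beta=\sqrt{n\log(2d)/m}$. If this $\beta$ exceeds $1$, the claim is trivial.

#### 5.3.3 Sampling from the prior

For part (c), let $G\subset V$ be the set of points with excess risk at most $2\epsilon$. By Markov's inequality, $\pi_P(G)\ge1/2$. Data processing in (6) gives $\frac12\log(1/\pi_0(G))-\log2\le nb$, so $\pi_0(G)\ge e^{-2nb}/4$.

Draw $\lceil2e^{2nb}\log(mb)\rceil$ points from $\pi_0$. They all miss $G$ with probability at most $(mb)^{-1/2}$. Applying Proposition 2 to these points proves (c). ∎

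### 5.4 Losses with a hidden index

Theorems 3 and 4 share one construction. Fix $\eta=2^{-12}$. The ingredients are:

- a finite symmetric set $\mathcal A\subset\mathbb R^s$, with the seminorm $\|y\|=\max_{a\in\mathcal A}\langle a,y\rangle$;
- vectors $v_1,\dots,v_N\in\mathbb R^s$;
- distributions $\mu_1,\dots,\mu_N$ on $\mathcal A$, whose means we denote by $-c_1,\dots,-c_N$;
- an integer $L$ with $1/\eta\le L\le N$.

We require
$$\|v_j\|\le1,\qquad\langle c_j,v_j\rangle=1,\qquad|\langle c_j,v_l\rangle|\le\eta\quad(l\ne j).\tag{7}$$

Define
$$K_0=\Big\{\sum_l\lambda_lv_l:0\le\lambda_l\le\tfrac1L,\ \sum_l\lambda_l\le1\Big\},\qquad K_j=\operatorname{conv}(K_0\cup\{v_j\}).$$
For $0\le j\le N$, let $\delta_j(y)=\min_{u\in K_j}\|y-u\|$. We smooth this distance in the standard way:
$$D_j(y)=\max_{w\in\operatorname{conv}\mathcal A}\Big\{\langle w,y\rangle-\max_{u\in K_j}\langle w,u\rangle-\frac{\eta\|w\|_2^2}{\max_{a\in\mathcal A}\|a\|_2^2}\Big\}.\tag{8}$$
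Without the last term, the maximum equals $\delta_j(y)$ by the minimax theorem. Hence $\max\{0,\delta_j-\eta\}\le D_j\le\delta_j$. The maximizer in (8) is unique, so $D_j$ is convex and differentiable, and its gradient is that maximizer.

On data $(a,j)\in\mathcal A\times[N]$, define
$$\ell_0((a,j),y)=\langle a,y\rangle+9D_j(y),$$
and write $R_0$ for its risk. We use the same formula for fictitious reference data $(a,0)$. The hard distribution $P_j$ draws $a\sim\mu_j$ and attaches the index $j$.

**Lemma 3.** *For each $y$, all but at most $L$ indices $j$ satisfy $D_j(y)=D_0(y)$ and $\nabla D_j(y)=\nabla D_0(y)$.*

*Proof.* Let $w=\nabla D_0(y)$, and set aside $L$ indices with the largest values of $\langle w,v_l\rangle$. The average of their vectors lies in $K_0$. For any other $j$, the maxima of $\langle w,\cdot\rangle$ over $K_j$ and $K_0$ therefore agree. The objective in (8) for $j$ is everywhere at most the objective for $0$, and the two are equal at $w$. So $w$ maximizes both. ∎

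The next two proofs use the following consequence of (7) and $1/L\le\eta$:
$$|\langle c_l,u\rangle|\le2\eta\qquad\text{for }u\in K_j,\ j\ne l.\tag{9}$$

**Lemma 4.** *Under $P_j$ we have $R_0(v_j)=-1$. Each $y$ satisfies $R_0(y)\le-1/2$ under at most one $P_j$.*

*Proof.* Under $P_j$, $R_0(y)=-\langle c_j,y\rangle+9D_j(y)$, which gives the first claim. Suppose $R_0(y)\le-1/2$. Then $\langle c_j,y\rangle\ge1/2$. Since $\langle c_j,y\rangle\le1+\delta_j(y)$, we also have $9(\delta_j(y)-\eta)\le\frac12+\delta_j(y)$, so $\delta_j(y)<0.1$. By (9), $\langle c_l,y\rangle<2\eta+0.1<1/2$ for every $l\ne j$. ∎

Now let $P$ be arbitrary. Write $\bar a$ for the mean of $a$, and $f_j$ for the probability of the index $j$. Call a pair $(\widehat u,\widehat\jmath)\in K_0\times[N]$ *good* if

- $\langle\bar a,\widehat u\rangle\le\min_{u\in K_0}\langle\bar a,u\rangle+4\eta$, and
- $f_j\le2/3$ for all $j\ne\widehat\jmath$.

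**Lemma 5.** *A good pair satisfies $\min\{R_0(\widehat u),R_0(v_{\widehat\jmath})\}\le\inf_{\mathbb R^s}R_0+25\eta$.*

*Proof.* Let $\widetilde R(y)=\langle\bar a,y\rangle+9\sum_jf_j\delta_j(y)$, so that $\widetilde R-9\eta\le R_0\le\widetilde R$. On $K_0$ we have $\widetilde R=\langle\bar a,\cdot\rangle$. It therefore suffices to prove, for all $y$, that
$$\widetilde R(y)\ge\min\Big\{\min_{K_0}\widetilde R,\ \widetilde R(v_{\widehat\jmath})\Big\}-12\eta.\tag{10}$$

A point of $K_l$ has the form $y'=\lambda v_l+(1-\lambda)u$ with $u\in K_0$ and $0\le\lambda\le1$. Since $(1-\lambda)u\in K_0$, and by (9),
$$\delta_0(y')\le\lambda,\qquad\delta_j(y')\ge\langle c_l,y'\rangle-2\eta\ge\lambda-4\eta\quad(j\ne l).\tag{11}$$

*Case 1: every $f_j$ is at most $2/3$.* Let $l\in[N]$ minimize $\delta_l(y)$, and apply (11) to a nearest point of $K_l$. For each $j\ne l$ in $[N]$,
$$\delta_0(y)\le\delta_l(y)+\lambda\le2\delta_l(y)+\delta_j(y)+4\eta\le3\delta_j(y)+4\eta.$$
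These indices have total probability at least $1/3$, so $9\sum_jf_j\delta_j(y)\ge\delta_0(y)-4\eta$. As $\langle\bar a,\cdot\rangle$ is $1$-Lipschitz for $\|\cdot\|$, we get $\widetilde R(y)\ge\min_{K_0}\widetilde R-4\eta$.

*Case 2: $f_l>2/3$ for $l=\widehat\jmath$.* Moving $y$ to a nearest point $y'\in K_l$ changes $\widetilde R$ by at most
$$\delta_l(y)\big(1+9(1-f_l)-9f_l\big)\le0.$$
Because $\delta_j(v_l)\le1$, (11) gives $\delta_j(y')\ge\lambda\delta_j(v_l)-4\eta$ for $j\ne l$. Hence
$$\widetilde R(y')\ge\lambda\widetilde R(v_l)+(1-\lambda)\widetilde R(u)-12\eta.$$

In both cases (10) follows. ∎

**A two-round protocol.** Suppose half of the providers produce a pair that is good except with probability $\zeta$. At both $\widehat u$ and $v_{\widehat\jmath}$, the loss $\ell_0$ lies in $[-1,10]$. The remaining providers estimate the difference of the two risks, using Proposition 1 with $s=1$, and the learner keeps the better point.

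Since $\delta_j(y)\ge(\|y\|-1)_+$, we have $\inf R_0\ge-1-9\eta$. So even a bad pair has excess risk at most $12$. The expected excess risk is at most
$$25\eta+12\zeta+C/\sqrt{nb},\tag{12}$$
and $25\eta<0.007$.

**Passing to $\ell_p$.** Let $\Lambda:\mathbb R^d\to\mathbb R^s$ be linear, with
$$v_j\in\Lambda\mathbb B_q\ \text{ for all }j,\qquad10\gamma\|\Lambda^\top a\|_p\le1\ \text{ for all }a\in\mathcal A.\tag{13}$$
Then $\ell(x,\theta)=\gamma\ell_0(x,\Lambda\theta)$ is a differentiable $p$-loss. Every $K_j$ lies in $\Lambda\mathbb B_q$, so its error is at most $\gamma$ times (12). By Lemma 4, the distributions $P_j$ are $\gamma/2$-separated.

### 5.5 Proof of Theorem 3

#### 5.5.1 Constructing the loss

Let $L=\lceil8\eta^{-2}\log(2N)\rceil$. The assumption $N\le e^{cd}$ ensures $L\le d$. Call a vector *flat* if its $\ell_1$-norm is at most $1$ and its $\ell_\infty$-norm is at most $1/L$. There is a matrix $A\in\{\pm1\}^{d\times N}$, with columns $v_j$, such that:

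1. $|\langle v_j,v_l\rangle|\le\eta d$ for $j\ne l$;
2. $|z^\top A\lambda|\le\eta$ for all flat $z\in\mathbb R^d$ and $\lambda\in\mathbb R^N$;
3. $\|A\|_{\rm op}\le C\sqrt N$.

Indeed, take independent uniform signs. By Hoeffding's inequality, property 1 fails with probability at most $N^2e^{-\eta^2d/2}\le(2N)^{-2}$.

Property 2 is the two-source extractor property of [7]. It suffices to check it at extreme flat vectors, which have $L$ entries equal to $\pm1/L$. There are at most $(2N)^{2L}$ pairs of these, and each fails with probability at most $2e^{-\eta^2L^2/2}\le2(2N)^{-4L}$.

Property 3 holds with probability at least $1/2$, because $\mathbb E\|A\|_{\rm op}\le C(\sqrt d+\sqrt N)$ [21, Section 4.4].

Take $\mathcal A=\{\pm e_i:i\in[d]\}$. Let $\mu_j$ be the law of $-A_{ij}e_i$ for uniform $i$. Then $c_j=v_j/d$, and property 1 gives (7). Condition (13) holds with $\Lambda=d^{1/q}I$ when $p\le2$, and with $\Lambda=A$ when $p>2$ and $N=d$.

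#### 5.5.2 Achievability

Apply Proposition 1 to $\xi(a,j)=(a,e_j)/2$. By Markov's inequality, we obtain both $\bar a$ and $(f_j)$ to within $1/(2L)$ in each coordinate, except with probability $\zeta\le CL\sqrt{\log N/(n\alpha^2)}$.

Let $\widehat\jmath$ have the largest estimated frequency. Let $\widehat a\in\mathbb B_1$ be closest in $\ell_\infty$ to the estimate of $\bar a$, and let $\widehat u$ minimize $\langle\widehat a,\cdot\rangle$ over $K_0$.

When the estimates are accurate, any index with $f_j>2/3$ is selected, and $(\widehat a-\bar a)/2$ is flat. Property 2 then gives $|\langle\widehat a-\bar a,u\rangle|\le2\eta$ on $K_0$, so the pair is good. If $n\alpha^2\ge C\log^3N$, the bound (12) is at most $1/100$.

#### 5.5.3 Bounding the information

Fix a history, and hence a query rule. Let $\mathrm{ans}(a,j)$ be the list of answers for the datum $(a,j)$. Let $E_a$ be the union of the exceptional sets of Lemma 3 at the $T$ queries made on $(a,0)$. Then $|E_a|\le TL$. By induction on the queries, $\mathrm{ans}(a,j)=\mathrm{ans}(a,0)$ for $j\notin E_a$.

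The same holds for proximal queries. The loss enters the optimality condition only through its gradient at the point returned for $(a,0)$, so we apply Lemma 3 at that point.

Let $\mu_0$ be uniform on $\mathcal A$. For $0\le j\le N$, let $\nu_j$ be the law of $\mathrm{ans}(a,j)$ with $a\sim\mu_j$. Given $|\phi|\le1$, put
$$z_i=\tfrac12\big[\phi(\mathrm{ans}(e_i,0))-\phi(\mathrm{ans}(-e_i,0))\big]\in[-1,1].$$
Then
$$\nu_j\phi-\nu_0\phi=-\tfrac1d(A^\top z)_j+r_j,\qquad|r_j|\le2\mu_j\{a:j\in E_a\}.$$

Since $\mu_j\le2\mu_0$, we have $r_j^2\le8\mu_0\{a:j\in E_a\}$, and so $\sum_jr_j^2\le8TL$. Property 3 gives $\|A^\top z\|_2^2\le CNd$. By Lemma 2,
$$\frac1N\sum_jh(M_0,M_j)\le C\alpha^2\Big(\frac1d+\frac{TL}N\Big).$$
In the stated range of $m$, this is at most $1/(48m)$. Lemma 1 gives error at least $\gamma/16$. ∎

### 5.6 Proof of Theorem 4

It suffices to prove the upper bounds under differential privacy and the lower bounds under information privacy.

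#### 5.6.1 Constructing the losses

Let $L=k/\eta$ and $N=d=kL$. Split $[N]$ into $k$ blocks of size $L$. A *transversal* $S=\{S_1,\dots,S_k\}$ contains one element $S_i$ from each block $i$. Under $P_j$, the transversal will be uniform subject to $j\in S$.

*Part (a).* Let $\mathcal A$ consist of the vectors $\pm1_S$ for transversals $S$. Let $v_j=e_j$, and let $\mu_j$ be the law of $-1_S$ given $j\in S$. Then (7) holds.

For $p\ge2$, condition (13) holds with $\Lambda=I$. For $p<2$, take $\Lambda=N^{-1/p}H$, where $H$ is a symmetric Hadamard matrix. Then $\Lambda$ maps $N^{-1/q}He_j\in\mathbb B_q$ to $e_j$, and
$$\|\Lambda^\top a\|_p\le N^{-1/2}\|Ha\|_2=\sqrt k.$$

On $K_0$ we have $|\langle\bar a,u\rangle|\le k/L=\eta$, so we may take $\widehat u=0$. Proposition 1 with $\xi=e_j$ finds a suitable $\widehat\jmath$, except with probability $C\sqrt{\log d/(nb)}$. Now (12) gives the upper bound.

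*Part (b).* Let $\mathcal X$ consist of the vectors $x=(1-1/L)e_j+1_S/L$ with $j\in S$, and let $\nabla\ell(x,\theta)=\operatorname{sgn}(\theta-x)$. Since $\|x-e_j\|_1\le\eta$, the risk is within $\eta$ of $\sum_jf_j\|\theta-e_j\|_1$.

The latter is minimized by a coordinatewise median, which can be taken in $\{0,e_1,\dots,e_d\}$. Its values at these points are $1$ and $2(1-f_j)$. Proposition 1 therefore gives error at most $2\eta+C\sqrt{\log d/(nb)}$.

Finally, $\|\theta-e_j\|_1<1$ for at most one $j$. The distributions $P_j$ are thus $(1-2\eta)$-separated, and in particular $1/2$-separated.

#### 5.6.2 Bounding the information

Fix a query $\theta\in\Theta$. In both parts there are a set $E$ of at most $L$ indices and a function $\mathrm{ans}(S)$ that gives the answer whenever $j\notin E$.

In part (a), this is Lemma 3. In part (b), take $E=\{j:\theta_j\ge1/L\}$. For $j\notin E$, the subgradient is $\operatorname{sgn}(\theta-1_S/L)$ and the value is $\|\theta-1_S/L\|_1+1-1/L$.

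Let $Z$ be the message produced from $\mathrm{ans}(S)$ with $S$ uniform. Let $M_0$ be its law, and $M_j'$ its law given $j\in S$. Then $M_j=M_j'$ for $j\notin E$. Because the $S_i$ are independent,
$$\frac1N\sum_jD_{\rm kl}(M_j'\|M_0)=\frac1k\sum_iI(S_i;Z)\le\frac{I(S;Z)}k\le\frac bk .$$

For $j\in E$, put $\overline M=(M_0+M_j)/2$. The triangle inequality and information privacy give
$$h(M_0,M_j)\le D_{\rm kl}(M_0\|\overline M)+D_{\rm kl}(M_j\|\overline M)\le2b.$$
Consequently,
$$\frac1N\sum_jh(M_0,M_j)\le\frac b{2k}+\frac{2bL}N\le\frac{3b}k .$$
If $mb\le k/144$, Lemma 1 gives error at least $\gamma/16$. ∎

### 5.7 Proof of Corollary 1

The upper bounds follow from Theorem 2, and are trivial when $r=\infty$.

For the lower bound under differential privacy, apply Theorem 3 in dimension $k=N=\lceil C'\rho\log^4\rho\rceil$, with $T=1$. Under information privacy, apply Theorem 4(a) with $k$ the least power of two above $C'\rho\log\rho$.

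In each case, take the least $n$ allowed by the theorem's upper bound. If $C'$ is a large enough constant, its lower bound applies to $m=\rho n$. For large $\rho$, both examples have dimension at most $\rho^3$, and we add unused coordinates. Hence $\Delta(\rho)\ge\gamma/16-\gamma/100$. ∎

## 6 Discussion

The reduction from $n$ to $n\alpha^2/d$ found in [10] is unavoidable for the worst loss in a class. For a particular loss, nearly all of it can come from the decision to communicate gradients. Whether that decision can be exponentially costly depends on the geometry and, when $p=1$, on the notion of privacy.

Several questions remain. The bounds in Corollary 1 differ by logarithmic factors. Under information privacy on the $\ell_1$-ball, our examples force about $\sqrt d/I^*$ samples rather than $d/I^*$, and they treat only one query per provider. The protocols of Theorem 2 depend on the loss through their prior and need not be computationally efficient. Finally, we have treated only $\ell_p$ norms, and it would be interesting to identify the invariant of a general norm that determines the deficiency.

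## Appendix A: Analysis of the privacy-preserving distributions

Put $\tau=\tanh(\alpha/2)$, so that $0.46\alpha\le\tau\le\alpha/2$. A random sign whose mean lies in $[-\tau,\tau]$ for every input is $\alpha$-differentially private.

### A.1 Proof of Proposition 1

For each provider, draw a public uniform $\omega\in\{\pm1\}^s$. The provider sends a sign $Z$ with mean $\tau\langle\omega,\xi(X)\rangle$. Then $Z\omega/\tau$ is unbiased for $\mathbb E\xi(X)$, and its coordinates are bounded by $1/\tau$. Average these vectors and apply Hoeffding's maximal inequality. ∎

### A.2 Proof of Proposition 2

We use the following result of [3]. Consider a bandit with $K$ arms and losses in $[0,1]$. The loss vector may depend on the past, but not on the arm drawn in the current round. There is a strategy whose expected loss over $n$ rounds exceeds that of each fixed arm by at most $C\sqrt{Kn}$.

Take $V$ as the set of arms. When the strategy proposes a distribution $w_t$, the learner sends its mean $\theta_t$ and a draw $v_t\sim w_t$. Let $g_t=\nabla\ell(X_t,\theta_t)$, and let $U_t$ be uniform on $[0,1]$ and private to the provider. Define the loss of arm $v$ as
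$$1\big\{U_t\le\tfrac12(1+\tau\langle g_t,v\rangle)\big\}.$$
The provider reports the loss of $v_t$, which is $\alpha$-differentially private.

The regret bound reads
$$\frac\tau2\,\mathbb E\sum_t\langle g_t,\theta_t-v\rangle\le C\sqrt{|V|n}\qquad(v\in V).$$
By linearity, it holds for all $v\in\operatorname{conv}V$. The subgradient inequality now gives the claim for the average of the $\theta_t$. ∎

### A.3 Proof of Proposition 3

We first factor the pairing approximately through a Hilbert space, using a variant of the Mazur map.

**Lemma 6.** *Let $1<p<\infty$, $r=\max\{p,q\}$, $0<\beta\le1$ and $\Gamma=\beta^{1-r/2}$. There are maps $\Phi$ and $\Psi$, from $\mathbb B_p$ and $\mathbb B_q$ into the unit ball of a Hilbert space, with*
$$|\langle g,v\rangle-\Gamma\langle\Phi(g),\Psi(v)\rangle|\le\beta.$$

*Proof.* The case $p=2$ is trivial, so by symmetry assume $p<2$. Put $a=1/2-1/q$, so that $\Gamma=\beta^{-qa}$. For $s>0$, let $\chi(s)=s^{-a}1_{[0,s^{2a}]}\in L_2(\mathbb R_+)$. These are unit vectors with $\langle\chi(s),\chi(t)\rangle=\min\{s/t,t/s\}^a$.

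Write $s_i=|g_i|^p$ and $t_i=|v_i|^q$. In the direct sum of $d$ copies of $L_2$, set
$$\Phi(g)_i=\operatorname{sgn}(g_i)\sqrt{s_i}\,\chi(s_i),\qquad
\Psi(v)_i=\operatorname{sgn}(v_i)\sqrt{t_i}\,\chi(\beta^{-q}t_i),$$
with zero coordinates mapped to zero. Both vectors have norm at most $1$.

If $s_i\le\beta^{-q}t_i$, coordinate $i$ contributes exactly $g_iv_i$ to $\Gamma\langle\Phi(g),\Psi(v)\rangle$. Otherwise its contribution lies between $0$ and $g_iv_i$, and $|g_iv_i|=s_i(t_i/s_i)^{1/q}\le\beta s_i$. Summing over $i$ completes the proof. ∎

*Part (a).* We use a one-bit form of the hemisphere mechanism of [10, 11]. Let $W$ be a public isonormal Gaussian process on the Hilbert space. Only finitely many of its values are needed at each step. The provider sends a sign $Z$ with mean $\tau\|\Phi(g)\|\operatorname{sgn}W(\Phi(g))$. The learner sets
$$\widehat g(v)=\sigma Z\,W(\Psi(v)),\qquad\sigma=\sqrt{\pi/2}\;\Gamma/\tau\in[1,3\Gamma/\alpha].$$

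Then $\mathbb E\widehat g(v)=\Gamma\langle\Phi(g),\Psi(v)\rangle$, so Lemma 6 gives the first condition in (2).

Next, $|\widehat g(v)|\le\sigma|G|$ for a standard normal $G$. We have $e^{-x}-1+x\le x^2e^{|x|}/2$ and $\mathbb E[G^2e^{|G|}]\le4\sqrt e<8$. The second expectation in (2) is therefore at most $4\lambda^2\sigma^2$ whenever $\lambda\sigma\le1$. Take $\lambda=\beta/(4\sigma^2)\ge\alpha^2\beta^{r-1}/36$.

*Part (b).* Let $u_i$ be the least power of two that is at least $\max\{|g_i|,1/d\}$. Then
$$\sum_i|g_i|u_i^{p-1}\le\sum_iu_i^p\le8.$$
Put $\kappa=I^*/(16\log(2d))$. The provider sends $(i,\operatorname{sgn}g_i,u_i)$ with probability $\kappa|g_i|u_i^{p-1}$, and a blank otherwise.

This channel is a mixture of a constant channel and, with weight $8\kappa\le1$, a channel with at most $(2d)^2$ outputs. By convexity, its mutual information is at most $16\kappa\log(2d)=I^*$.

Let $Y(v)=\operatorname{sgn}(g_i)v_i/(\kappa u_i^{p-1})$, with $Y(v)=0$ on a blank. Then $\mathbb EY(v)=\langle g,v\rangle$. By Hölder's inequality,
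$$\mathbb EY(v)^2\le\kappa^{-1}\sum_i|g_i|^{2-p}v_i^2\le\kappa^{-1}.$$

Set $\lambda=\kappa\beta$, and let $\widehat g(v)$ be $Y(v)$ clipped to $[-1/\lambda,1/\lambda]$. Its bias is at most $\lambda\,\mathbb EY(v)^2\le\beta$. Since $e^{-x}-1+x\le x^2$ on $[-1,1]$, the second expectation in (2) is at most $\lambda^2/\kappa=\lambda\beta$. ∎
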